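# Going Beyond the Minimum Policy Cut in Currency-Level Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*— Curtis, McConnell and Massey showed that if neighboring networks may cancel opposite traffic, a flow as large as the minimum policy cut can be found in polynomial time. We replace the cut in this guarantee by the true optimum of their pairwise model. For positive integer capacities, we find in polynomial time a maximum fractional routing, an integral routing at least as large that overloads no link by more than one unit, and an integral routing with no overload that reaches both the cut and a $1-1/c_{\min}$ fraction of the optimum, where $c_{\min}$ is the least capacity. Policies are arbitrary and routes are walks. If the policies permit forwarding loops, routings may also contain circulations. The gain can be exponential: in acyclic valley-free hierarchies of height $L$, the supremum of the ratio of optimum to cut is exactly $2^{\lfloor (L-1)/2\rfloor}$. Finding the integral optimum with no overload is NP-hard, even in such hierarchies.**

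## I. Introduction

The traffic that one Autonomous System can send to another is limited by business agreements as well as by bandwidth. The usual measure of this limit is the minimum *policy cut*, the cheapest set of links that meets every permitted route. If each packet must follow a permitted route, no routing can exceed it.

Curtis, McConnell and Massey [CMM07] proposed enforcing policy on aggregate traffic. Traffic is booked on permitted routes, and two neighbors who would send each other packets for the same destination may keep them instead. Their main theorem finds, under these *currency constraints*, a flow at least as large as the minimum policy cut. To our knowledge this guarantee has not been improved. It resembles the max-flow min-cut theorem, but once traffic can be canceled, the cut is no longer an upper bound.

For example, suppose $s$ and $t$ share a provider $u$, and that $s$ has a second provider $a$ and $t$ a second provider $b$. A regional network $v$ buys service from $a$ and $b$. All these links have capacity 100. Finally, $u$ buys a backup link of capacity 1 from $v$. Under valley-free routing [Gao01], the links $tu$ and $uv$ form a policy cut of capacity 101, and the algorithm of [CMM07] sends no more than that. Now book 100 units on the permitted route $(s,u,v,b,t)$ and 100 on the permitted route $(s,a,v,u,t)$. The bookings on $uv$ cancel, and 200 units arrive with no link overloaded.

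Our main result, Theorem 3, attains the optimum using the same pairwise agreements. The fractional optimum is given by a linear program of a known type. We show that integrality then costs at most one unit of capacity per link, and that this unit cannot be saved unless P = NP. We also determine exactly how far the optimum can exceed the cut in an acyclic valley-free hierarchy of given height.

Section II gives the model. Section III shows the limitations of the cut guarantee and of exact integral optimization. Section IV proves the main result. Section V gives a local protocol for policies without forwarding loops, and compares pairwise agreements with larger ones.

## II. Currency-Level Network Routing

### A. Policies and the Constraint Graph

A network is an undirected graph $G=(V,E)$ with $n$ nodes, distinct nodes $s$ and $t$, and integer link capacities $c$. Capacities are positive unless we say otherwise, and $c_{\min}$ is the least of them. Each link has two directions, $xy$ and $yx$.

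*Definition 1 ([CMM07]):* A **policy** at $x$ partitions the directions entering $x$ into classes, and gives each class a set of permitted outgoing directions. A **policy walk** is an $s$-$t$ walk that begins on a link where $s$ may originate traffic and obeys the policy at every intermediate visit. A **policy cut** is a set of links meeting every policy walk, and $\tau$ is the least capacity of a policy cut.

We assume that a policy walk exists. Walks may repeat nodes, as they do in the construction of [CMM07]. For general policies, it is NP-complete even to decide whether a simple permitted path exists [Sze03].

We use the **constraint graph** $H$ of [CMM07]. It has a vertex $x_i$ for each class $i$ at each node $x$, and a vertex $d_{xy}$ for each direction. There is an arc $(x_i,d_{xy})$ when class $i$ may use $xy$. There is a **link arc** $(d_{xy},y_j)$, where $j$ is the class of $xy$ at $y$. A source $\sigma$ has an arc to $d_{sy}$ for each permitted first link $sy$, and each $t_j$ has an arc to a sink $\omega$. We delete everything that lies on no $\sigma$-$\omega$ walk.

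Policy walks correspond to the $\sigma$-$\omega$ walks of $H$. Let $N$ be the total number of vertices and arcs of $H$. The policies are **loop-free** if $H$ is acyclic.

### B. Currency Routings

*Definition 2:* A **currency routing** is a nonnegative $\sigma$-$\omega$ flow $f$ in $H$. Let $f(xy)$ be its value on the link arc of $xy$, or zero if that arc was deleted.

- The **net flow** is $h(xy)=f(xy)-f(yx)$. It is an $s$-$t$ flow in $G$ with the same value as $f$.
- The routing is **feasible** if $|h|\le c$ on every link.
- The **load** of a node $y$ is $\sum_x \max(h(xy),0)$.

We write $\nu^*=\nu^*(c)$ for the largest value of a feasible routing, and $\nu$ for the largest value of a feasible integral routing.

A routing is a weighted sum of policy walks, which we call **envelopes**, borrowing a term from [CMM07]. If the policies are not loop-free, it may also contain closed envelopes. Section VI returns to these.

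The ends of each link agree to cancel $\min(f(xy),f(yx))$ units in each direction, which saves both of them that much traffic. Only the net flow is transmitted. As in the proof of [CMM07, Theorem 5], capacities are checked after cancellation.

### C. Valley-Free Hierarchies

In a **hierarchy**, every link is oriented from customer to provider, the orientation is acyclic, and the policy walks are those that ascend and then descend. These policies are loop-free. An envelope is then a pair $(P,Q)$ of directed paths, from $s$ and from $t$, that end at a common **top**. The **height** $L$ is the number of links on a longest directed path.

In any directed graph, $\delta^-(X)$ and $\delta^+(X)$ are the arcs entering and leaving $X$, and $\partial g(v)$ is the inflow minus the outflow of a vector $g$ at $v$. Functions are extended to sets by summation. A **lower set** is a set $Y$ with $\delta^-(Y)=\emptyset$.

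Write an $s$-$t$ flow $h$ of value $F\ge0$ as $h^+-h^-$, its upward part minus its downward part. Since $\partial h=F(\mathbf 1_t-\mathbf 1_s)$, we may define

$$\pi=\partial h^+ +F\mathbf 1_s=\partial h^- +F\mathbf 1_t. \tag{1}$$

Away from $s$ and $t$, $\pi$ counts peaks minus valleys. We have $\pi(V)=F$. Adding the two formulas gives, for every lower set $Y$,

$$2\pi(Y)=F\,|Y\cap\{s,t\}|-|h|(\delta^+(Y)). \tag{2}$$

The following lemma says that a flow can be booked exactly when its valleys are paid for by peaks below them.

*Lemma 1:* In a hierarchy, $h$ is the net flow of a currency routing if and only if $\pi(Y)\ge0$ for every lower set $Y$. If $h$ is integral, the routing can be chosen integral.

*Proof:* A directed path leaves a lower set $Y$ at most once, and only if it starts in $Y$. So every routing $f$ of value $F$ satisfies

$$\sum_{xy\in\delta^+(Y)}\bigl(f(xy)+f(yx)\bigr)\le F\,|Y\cap\{s,t\}|. \tag{3}$$

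With (2), this proves necessity.

For sufficiency, regard the positive values of $\pi$ as supplies and the negative values as demands, and give each link unbounded capacity upward. In a finite cut of this supply-demand problem, the sink side is a lower set $Y$, and the capacity is the total demand plus $\pi(Y)$. By the max-flow min-cut theorem all demands can be met. Hence there is $z\ge0$ with $p:=\pi+\partial z\ge0$, and $z$ is integral if $h$ is.

By (1), $\partial(h^++z)=p-F\mathbf 1_s$ and $\partial(h^-+z)=p-F\mathbf 1_t$. So $h^++z$ decomposes into directed paths from $s$, and $h^-+z$ into directed paths from $t$, in each case with weight $p(v)$ ending at $v$. Pairing the paths at each top gives envelopes with net flow $h$. ■

## III. Limitations of the Cut Guarantee

The closest earlier results are the following.

1) Erlebach *et al.* [EHPV06] show that in the valley-free model a minimum policy cut can be found in polynomial time. They also show that the maximum number of disjoint policy paths can be approximated within a factor of 2, and no better unless P = NP.

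2) Klöti *et al.* [KKAD15] give upper and lower bounds on minimum cuts for policies described by regular languages. They do not consider cancellation.

3) Curtis *et al.* [CMM07, Theorem 5] take a maximum flow in $H$ subject to $f(xy)\le c(xy)$ in each direction. Call its value $\varphi$. This flow can be chosen integral, and it is feasible after cancellation. The links of a minimum cut of $H$ form a policy cut, so $\tau\le\varphi\le\nu\le\nu^*$.

4) Flows in which prescribed arcs carry equal or nearly equal amounts have been studied in their own right. Meyers and Schulz [MS09] and Haese *et al.* [HHK21] prove that the integral problems are hard to approximate on general graphs. The latter also note that with constant deviations the fractional problem is a linear program, to which Tardos's algorithm applies.

### A. The Policy Cut Is Not the Capacity

*Theorem 1:* In a hierarchy of height $L$,

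$$\varphi=\tau\le\nu^*\le 2^{\lfloor (L-1)/2\rfloor}\,\tau .$$

The constant is best possible for every $L$. Specifically, for all integers $k,M\ge1$ there is a hierarchy with $3k+3$ nodes and height $2k+1$ in which

$$\tau\le M+2k-1,\qquad \nu\ge 2^kM,\qquad \nu^*(c-1)\ge 2^k(M-1).$$

*Proof:* Let $C$ be a minimum policy cut. Let $S$ and $T$ be the sets reachable from $s$ and from $t$ by directed paths avoiding $C$, and let $O$ be the set of remaining nodes. A node of $S\cap T$ would be the top of a policy walk avoiding $C$, so $S$ and $T$ are disjoint. Thus $\delta^+(S)$ and $\delta^+(T)$ are disjoint subsets of $C$.

In every envelope $(P,Q)$, either $P$ uses $\delta^+(S)$ or $Q$ uses $\delta^+(T)$. This gives $\varphi\le\tau$, a fact that in essence goes back to [EHPV06].

Now let $h$ be the net flow of a feasible routing of value $F$. The *level* of a node is the length of a longest directed path ending there. Let $V_j$ be the set of nodes of level at most $j$, and put

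$$r_j=\pi((S\cup T)\cap V_j),\qquad o_j=\pi(O\cap V_j).$$

Both are zero for $j<0$.

Fix $j\ge0$. Let $O'=O\cap V_{j-1}$, and let $Z$ be any set of level-$j$ nodes of $O$. Each set $X$ among $S\cap V_j$, $T\cap V_j$ and $Z$ misses $s$ or $t$, so (1) gives $\pi(X)\le|h|(\delta^-(X))$. The set $O'$ misses both, so

$$2\pi(O')=|h|(\delta^-(O'))-|h|(\delta^+(O')).$$

A link entering one of these four disjoint sets has its tail in $V_{j-1}$. It therefore belongs to $\delta^+(S)$, $\delta^+(T)$ or $\delta^+(O')$. Adding the four relations and using $|h|\le c$, we obtain

$$r_j+\pi(Z)+2o_{j-1}\le\tau. \tag{4}$$

The set $V_{j-2}\cup O'$ is a lower set, so Lemma 1 gives

$$-o_{j-1}\le r_{j-2}. \tag{5}$$

Taking $Z=\emptyset$ yields $r_j\le\tau+2r_{j-2}$. We have $r_{-1}=0$, and $r_0\le0$ because no link enters a node of level 0. By induction, $r_j\le(2^{\lceil j/2\rceil}-1)\tau$ for all $j\ge-1$.

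Finally take $j=L$, and let $Z$ contain all level-$L$ nodes of $O$. By (4) and (5),

$$F=r_L+\pi(Z)+o_{L-1}\le\tau-o_{L-1}\le\tau+r_{L-2}\le2^{\lfloor (L-1)/2\rfloor}\tau .$$

For the lower bound we iterate the example of Section I. The nodes are $s,t,u$ and $v_j,a_j,b_j$ for $1\le j\le k$. The links are:

- $s\to u$ and $t\to u$, of capacity $M$;
- $s\to a_j$, $v_j\to a_j$, $v_j\to b_j$ and $t\to b_j$, of capacity $2^{j-1}M$;
- $u\to v_1$ and, for $j\ge2$, $a_{j-1}\to v_j$ and $b_{j-1}\to v_j$, of capacity 1.

After deleting $t\to u$ and the $2k-1$ links of the last group, no node is reachable from both $s$ and $t$. So $\tau\le M+2k-1$.

Start with $M$ envelopes $(su,\,tu)$. In stage $j=1,\dots,k$, replace every envelope $(P,Q)$ by the two envelopes

$$(Pv_jb_j,\ tb_j)\qquad\text{and}\qquad(sa_j,\ Qv_ja_j).$$

The two uses of the link into $v_j$ cancel. The only change in net flow is one more unit on the path $(s,a_j,v_j,b_j,t)$. Stage $j$ makes $2^{j-1}M$ replacements, so the result is feasible and has value $2^kM$. All of its envelopes are simple paths. Starting with $M-1$ envelopes instead gives a routing feasible for $c-1$.

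Letting $M$ grow shows that the constant is sharp for odd $L\ge3$. For even $L\ge4$, give $a_k$ one new provider. For $L\le2$ the constant is 1. ■

### B. Integral Routings and Exact Capacities

One would now like to compute $\nu$ exactly. This is intractable even in hierarchies.

*Theorem 2:* Computing $\nu$ is NP-hard in hierarchies of height 5 with unit capacities. If links of capacity zero are allowed, then for every fixed $\varepsilon>0$ it is NP-hard to approximate $\nu$ within a factor $2^{n^{1-\varepsilon}}$ in hierarchies of unrestricted height.

*Proof:* We reduce from three-dimensional matching [Kar72]. We are given disjoint sets $W_1,W_2,W_3$ of size $q$ and $m$ triples $v=(\alpha,\beta,\gamma)\in W_1\times W_2\times W_3$. The question is whether $q$ of the triples are pairwise disjoint.

Create nodes $s,t,a,b$, a node for each element and a node for each triple. Add the following links:

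- $s\to a$ of capacity $q$, $t\to b$ of capacity $m+q$, and $s\to\gamma$ of capacity $m+1$ for each $\gamma\in W_3$;
- unit links $\alpha\to a$, $\beta\to b$ and $t\to\gamma$, for all $\alpha\in W_1$, $\beta\in W_2$ and $\gamma\in W_3$;
- unit links $\gamma\to v$, $v\to\alpha$, $v\to\beta$ and $v\to b$, for each triple $v=(\alpha,\beta,\gamma)$.

Call this the *base network*, and let $K=m+2q$. The ordinary cuts around $\{s,a\}\cup W_3$ and around $\{t,b\}$ both have capacity $K$, so $\nu\le K$. We claim that equality holds exactly when a matching exists.

Given a matching, take the envelope $(s\gamma vb,\ tb)$ for every triple. For each matched triple add $(s\gamma v\beta b,\ tb)$ and $(sa,\ t\gamma v\alpha a)$. These two cancel on $\gamma\to v$, so the routing is feasible, and its value is $K$.

Conversely, let $h$ be the net flow of a feasible integral routing of value $K$, counted positive upward. Both cuts are saturated. Hence $h=1$ on all links $\gamma\to v$, $v\to b$ and $\beta\to b$, and $h=-1$ on all links $t\to\gamma$ and $\alpha\to a$.

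Conservation at $v$ gives an integer $\eta_v=h(v\to\beta)=-h(v\to\alpha)$. Conservation at $\alpha$ and $\beta$ gives

$$\sum_{v\ni\alpha}\eta_v=\sum_{v\ni\beta}\eta_v=1 .$$

Conservation at $\gamma$ gives $h(s\to\gamma)>0$. By (1), $\pi(\gamma)=1$, $\pi(v)=-|\eta_v|$, and $\pi(s),\pi(t)\le0$. Lemma 1, applied to the lower set $\{s,t,\gamma\}\cup\{v:v\ni\gamma\}$, gives $\sum_{v\ni\gamma}|\eta_v|\le1$. Therefore $\sum_v|\eta_v|\le q=\sum_v\eta_v$. So $\eta\ge0$, and the triples with $\eta_v=1$ form a matching. This proves the claim.

Every link of capacity $\kappa>1$ leaves $s$ or $t$. Replace it by $\kappa$ directed paths of two unit links. No new node can be a top, so feasible routings of the new network map to feasible routings of the base network. The routing built from a matching uses each replaced link in one direction only, so it can be spread over the new paths. The height is now 5, which proves the first statement.

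For the second, return to the base network and add $r$ stages. Stage $j$ has a node $w_j$ and its own zigzag path

$$s\to p_0\leftarrow u_1\to p_1\leftarrow\cdots\leftarrow u_K\to p_K\leftarrow t,$$

whose links have capacity $2^rK$. Links of capacity zero go from $w_j$ to each $u_i$ of stage $j$. Further links of capacity zero enter $w_1$ from $a$ and $b$, and enter $w_j$, for $j\ge2$, from each $p_i$ of stage $j-1$.

Suppose a matching exists, and that we have $x\ge K$ envelopes before stage $j$. All their tops have directed paths to $w_j$. Form $\lfloor x/K\rfloor$ groups of $K$ envelopes. In each group, extend both paths of the $i$th envelope along a common route to $u_i$, obtaining $(P_i,Q_i)$. Replace the group by the $K+1$ envelopes

$$(sp_0,\ Q_1p_0),\qquad (P_ip_i,\ Q_{i+1}p_i)\ \ (1\le i<K),\qquad (P_Kp_K,\ tp_K).$$

The only change in net flow is one more unit on the zigzag. Each stage multiplies $x$ by a factor between $1+1/(2K)$ and 2. So the routing stays feasible, and $\nu\ge 2^{r/(2K)}K$.

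Suppose no matching exists, and let $h$ be the net flow of a feasible integral routing. By Lemma 1 and (2) for $\{s\}$ and $\{t\}$, no flow enters $s$ or leaves $t$, and $\pi(s)=\pi(t)=0$. So $h$ consists of a flow $h_0$ of value $F_0\ge0$ in the base network and an integer amount $y_j\ge0$ on each zigzag.

On the base network, $h$ and $h_0$ have the same $\pi$, and lower sets of the base network remain lower sets. By Lemma 1 and the claim, $F_0<K$. Suppose $j$ is the first stage with $y_j>0$. The base network, the earlier stages, $w_j$ and the nodes $u_i$ of stage $j$ form a lower set on which $\pi$ sums to $F_0-Ky_j<0$. This contradicts Lemma 1, so $\nu<K$.

Since $n=O(rK)$, taking $r=K^d$ for a fixed integer $d>2/\varepsilon$ gives $r/(2K)\ge n^{1-\varepsilon}$ for all large $K$. ■

## IV. Optimal Currency-Enforcement of Policy

We now show that both obstacles in Theorem 2 disappear with one extra unit of capacity per link.

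### A. Rounding in the Constraint Graph

We round the bookings in $H$ rather than the net flow in $G$, so that the result still obeys the policies. The lemma tolerates a small failure of conservation, which Section V will need.

*Lemma 2:* Let $c\ge0$ and $F\ge0$ be integral. Let $f\ge0$ be a vector on the arcs of $H$ with $|f(xy)-f(yx)|\le c(xy)$ for every link. Put $D=F(\mathbf 1_\omega-\mathbf 1_\sigma)$, and suppose that $|\partial f(X)-D(X)|<1$ for every vertex set $X$. Then one maximum-flow computation gives an integral currency routing of value $F$ that is feasible for $c+1$.

*Proof:* By Hoffman's theorem [Hof60], an integral $f'$ with $\lfloor f\rfloor\le f'\le\lceil f\rceil$ and $\partial f'=D$ exists if and only if

$$D(X)\le\lceil f\rceil(\delta^-(X))-\lfloor f\rfloor(\delta^+(X))\qquad\text{for all }X,$$

and it can then be found by a maximum flow. The right side is at least $\partial f(X)>D(X)-1$. Both sides are integers, so the condition holds.

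Each arc changes by strictly less than 1, so $|f'(xy)-f'(yx)|<c(xy)+2$. The left side is an integer, and is therefore at most $c(xy)+1$. ■

### B. Maximum Currency Routings

The policy cut is replaced by the following dual object. A **toll** gives each direction a real number $\theta(xy)=-\theta(yx)$ such that every policy walk pays at least 1 in total. Its **cost** is $\sum_{e\in E}c(e)|\theta(e)|$. A toll refunds in one direction what it charges in the other, so cancellation does not affect it.

*Theorem 3:* For arbitrary policies and positive integer capacities, the following currency routings (Definition 2) can be found in polynomial time.

1) A feasible routing of value $\nu^*\ge\tau$, whose node loads are pareto-optimal among feasible routings of that value. Moreover, $\nu^*$ equals the minimum cost of a toll.

2) An integral routing of value $\lceil\nu^*\rceil$ that exceeds no capacity by more than one unit.

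3) A feasible integral routing of value at least
$$\max\{\tau,\ \nu^*(c-1)\}\ \ge\ \max\{\tau,\ (1-1/c_{\min})\,\nu^*\}.$$

All three use only agreements between the two ends of a link, and each agreement benefits both ends. They can also be computed on a distributed model in polynomial time.

*Proof:* We maximize the value of a nonnegative flow $f$ in $H$ subject to

$$f(xy)-f(yx)\le c(xy)\qquad\text{for every direction }xy. \tag{6}$$

This is a fractional almost equal flow problem in the sense of [HHK21]. It is feasible, and it is bounded because the value equals the net outflow at $s$. Its matrix has size polynomial in $N$ and entries $0,\pm1$. Tardos's algorithm [Tar86], whose number of arithmetic operations is polynomial in the encoding size of the matrix alone, solves it in strongly polynomial time. All of this remains true when some capacities are zero.

Next fix the value at $\nu^*$, add variables $g(xy)\ge0$ with $g(xy)\ge f(xy)-f(yx)$, and minimize their sum. This minimizes the sum of the node loads, so no load can fall unless another rises.

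For the dual, attach multipliers $\mu\ge0$ to (6) and put $\theta(xy)=\mu(xy)-\mu(yx)$. The multipliers are dual feasible exactly when $\sum_{xy}\theta(xy)f(xy)$ is at least the value of $f$ for every nonnegative flow $f$. Equivalently, every $\sigma$-$\omega$ path pays at least 1 and every cycle of $H$ pays at least 0. Every cycle of $H$ can be repeated arbitrarily often inside a $\sigma$-$\omega$ walk, so this says exactly that $\theta$ is a toll. The cheapest $\mu$ giving $\theta$ costs $\sum_e c(e)|\theta(e)|$. Linear programming duality completes part 1.

For part 2, apply Lemma 2 to an optimal $f$ with $F=\lceil\nu^*\rceil$. The error on any vertex set is at most $F-\nu^*<1$.

For part 3, carry out part 2 with capacities $c-1$. The result is integral, is feasible for $c$, and has value at least $\nu^*(c-1)$. Return the better of this routing and that of [CMM07], which has value $\varphi\ge\tau$. Since $(1-1/c_{\min})c\le c-1$, scaling an optimal routing shows that $\nu^*(c-1)\ge(1-1/c_{\min})\nu^*$.

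The statement about agreements follows from Section II-B. For a distributed implementation, collect the input at one node along a spanning tree, solve it there, and send each node its part of $f$. This takes polynomially many rounds. ■

Parts 1 and 3 each contain the guarantee of [CMM07, Theorem 5]. On the networks of Theorem 1, their algorithm sends at most $M+2k-1$ units, while part 3 sends at least $2^k(M-1)$, integrally and with no overload. As $M$ grows, the ratio tends to $2^{n/3-1}$.

## V. Local Algorithms and Pairwise Agreements

The distributed implementation above reveals the whole network to one node. For loop-free policies this can be avoided, in time that is polynomial in the flow value rather than in its logarithm.

*Theorem 4:* Suppose the policies are loop-free, and that each node knows its own part of $H$, the capacities of its links, the number $N$, and a positive integer $F\le\nu^*$. Then $3N^3F^2$ rounds of exchanges between neighbors, followed by one distributed maximum-flow computation, give an integral routing of value $F$ that is feasible for $c+1$. Zero capacities are allowed.

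*Proof:* Let $\mathcal C$ be the set of vectors $f$ on the arcs of $H$ that satisfy (6) and $0\le f\le F$. With $D$ as in Lemma 2, put $\rho=\partial f-D$ and $\Phi(f)=\frac12\|\rho\|_2^2$.

Scaling an optimal routing gives a feasible routing $f^*$ of value $F$. Since $H$ is acyclic, $f^*\le F$. So $f^*\in\mathcal C$, $\Phi(f^*)=0$ and $\|f^*\|_2^2\le NF^2$.

Run projected gradient descent on $\Phi$ over $\mathcal C$, starting from $f_0=0$. For a convex function with $\lambda$-Lipschitz gradient, steps of size $1/\lambda$ give

$$\Phi(f_R)-\Phi(f^*)\le\frac{\lambda\|f_0-f^*\|_2^2}{2R}$$

after $R$ steps [Bec17, Theorem 10.21]. The incidence matrix of $H$ has squared Frobenius norm at most $2N$, so we may take $\lambda=2N$. For $R=3N^3F^2$,

$$\|\rho\|_1^2\le 2N\,\Phi(f_R)\le 2N^3F^2/R<1 .$$

Lemma 2 now applies, and its maximum flow can be computed distributively [GT88].

Each step is local. Node $x$ holds its class vertices and the vertices $d_{xy}$, while $s$ also holds $\sigma$ and $t$ holds $\omega$. Only link arcs join vertices held by different nodes. The gradient on an arc is the value of $\rho$ at its head minus the value at its tail. The set $\mathcal C$ is a product of intervals and polygons, with one factor for each link and one for each other arc. So the two ends of a link can exchange their values of $\rho$ and compute the projection for that link.

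The polygons have integral corners, and their sides are axis-parallel or have slope 1. A step therefore multiplies the common denominator by at most $4N$, and all numbers have length polynomial in $N$ and $F$. ■

The attempt succeeds for every $F\le\nu^*$, so binary search finds a routing of value at least $\lfloor\nu^*\rfloor$. Running the protocol with $c-1$ gives a routing of value at least $\lfloor\nu^*(c-1)\rfloor$ with no overload.

Curtis *et al.* suggest, without proof, that pairwise agreements suffice for the optimizations their model allows. In hierarchies this holds for every rerouting that increases the traffic on no link, provided the envelopes may be rebooked.

*Theorem 5:* In a hierarchy, let $f$ be any currency routing, feasible or not. Let $h$ be an $s$-$t$ flow of the same value with $|h(xy)|\le f(xy)+f(yx)$ on every link. Then $h$ is the net flow of a currency routing, which can be chosen integral if $h$ is.

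*Proof:* By (3) and (2), the function $\pi$ of $h$ is nonnegative on every lower set. Apply Lemma 1. ■

So in a hierarchy, $\nu^*$ remains the optimum when any number of parties may join such a rerouting.

For general policies this fails. Let the only policy walks be $(s,x,y,t)$, $(s,y,z,t)$ and $(s,z,x,t)$. Give the triangle $xyz$ unit capacities and the other links capacity $M$. No link is used in both directions, so $\nu^*=3$. Yet if $M$ units are booked on each walk, the three nodes together can cancel the circulation on the triangle and deliver $3M$.

## VI. Discussion

Our gain comes from letting neighbors book more than a link can carry, provided the bookings nearly balance. Operators may want to limit this. Both the linear program and Lemma 2 accept integer upper bounds on $f$, and the bounds $f(xy)\le c(xy)$ give back the algorithm of [CMM07]. The price of the improvement is solving linear programs where they solve one maximum flow.

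Closed envelopes arise only when the policies permit forwarding loops, and they do not raise the fractional supremum. To see this, sum one $\sigma$-$\omega$ walk through each arc of $H$, and scale the sum to a routing $f_1$ with $0<f_1\le1$. This routing is feasible because $c\ge1$. For a rational optimum $f$ and rational $0<\varepsilon<1$, the routing $(1-\varepsilon)f+\varepsilon f_1$ is feasible, is positive on every arc, and has value at least $(1-\varepsilon)\nu^*$. Clear denominators and add return arcs from $\omega$ to $\sigma$. The resulting multigraph is connected and Eulerian, and cutting an Euler tour at the return arcs expresses the routing by policy walks alone.

We have no such argument for the integral statements. For policies that are not loop-free, parts 2 and 3 of Theorem 3 may use closed envelopes.

## VII. Conclusions and Future Work

Under the currency constraints, the minimum policy cut can understate the capacity of an acyclic valley-free hierarchy by a factor approaching $2^{\lfloor (L-1)/2\rfloor}$, and by no more. The full capacity can be reached in polynomial time with pairwise agreements, and it can be reached integrally with one extra unit per link.

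With no extra capacity, Theorem 3 approximates the integral optimum within a factor $c_{\min}/(c_{\min}-1)\le2$ whenever $c_{\min}\ge2$. It gives no constant ratio when $c_{\min}=1$, and the strong inapproximability in Theorem 2 uses links of capacity zero. Whether unit-capacity hierarchies admit a constant-factor approximation remains open.

## References

[Bec17] A. Beck. *First-Order Methods in Optimization*. SIAM, Philadelphia, 2017.

[CMM07] A. R. Curtis, R. M. McConnell, and D. Massey. Efficient algorithms for optimizing policy-constrained routing. *IEEE International Workshop on Quality of Service*, 2007.

[EHPV06] T. Erlebach, A. Hall, A. Panconesi, and D. Vukadinović. Cuts and disjoint paths in the valley-free path model. *Internet Mathematics*, 3(3):333–360, 2006.

[Gao01] L. Gao. On inferring autonomous system relationships in the Internet. *IEEE/ACM Transactions on Networking*, 9(6):733–745, 2001.

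[GT88] A. V. Goldberg and R. E. Tarjan. A new approach to the maximum-flow problem. *Journal of the ACM*, 35(4):921–940, 1988.

[HHK21] R. Haese, T. Heller, and S. O. Krumke. Algorithms and complexity for the almost equal maximum flow problem. arXiv:2104.05288, 2021.

[Hof60] A. J. Hoffman. Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. *Proceedings of Symposia in Applied Mathematics*, 10:113–127, 1960.

[Kar72] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[KKAD15] R. Klöti, V. Kotronis, B. Ager, and X. Dimitropoulos. Policy-compliant path diversity and bisection bandwidth. *IEEE INFOCOM*, 2015. arXiv:1611.02842.

[MS09] C. A. Meyers and A. S. Schulz. Integer equal flows. *Operations Research Letters*, 37(4):245–249, 2009.

[Sze03] S. Szeider. Finding paths in graphs avoiding forbidden transitions. *Discrete Applied Mathematics*, 126:261–273, 2003.

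[Tar86] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34(2):250–256, 1986.
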